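# Solution of Large Nonlinear Diagonally Dominant Systems by Simulation at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equations $x=Af(x)+b$ in $\Re^n$, where $f$ acts componentwise through arbitrary nonexpansive scalar functions. We assume that $|A|$ is bounded by the transition matrix of a Markov chain that terminates within $H$ expected steps and can be simulated from any state, and that the components of $b$ and $f(0)$ lie in $[-1,1]$. We show that any one component of the solution can be estimated with root mean square error $\epsilon$ in $(H/\epsilon)^C$ expected operations. The constant $C$ is absolute, though very large, and the bound does not involve $n$. The matrix may have entries of both signs, and the functions need not be monotone, convex, or smooth.

**Contents:** 1. Introduction. 2. Stochastic Form of the Equation. 3. Successive Removal of Nonlinearity. 4. Multistep Equations. 5. Simulation-Based Implementation. 6. Subspace Approximation and Examples. 7. Conclusions. 8. References.

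## 1. INTRODUCTION

Our subject is the fixed point equation

$$x=Af(x)+b,\qquad f(x)=\big(f_1(x_1),\ldots,f_n(x_n)\big),\tag{1.1}$$

where $n$ is so large that no operation on a vector of $\Re^n$ can be afforded.

Bertsekas and Yu [BeY07] carried the simulation methods of approximate dynamic programming (DP) over to general systems of equations. They identified $|A|\le P$, with $P$ the transition matrix used for simulation, as the condition under which these methods keep their good properties. In their Section 7 they introduced the class (1.1) with nonexpansive $f_i$, and proposed to solve its projection on a subspace of basis functions. With a contraction modulus $\alpha$, the resulting error is bounded by $1/\sqrt{1-\alpha^2}$ times the distance of the solution from the subspace. For linear equations, multistep methods remove this factor, but [BeY07] points out that such methods have no counterpart for Eq. (1.1).

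This raises the question whether the condition $|A|\le P$ suffices to make the nonlinear equation tractable by simulation. We show that it does, under the following assumptions.

(1) For all $i$ and $z,w\in\Re$, we have $|f_i(z)-f_i(w)|\le|z-w|$, $|f_i(0)|\le1$, and $|b_i|\le1$.

(2) We have $|a_{ij}|\le p_{ij}$, where $P$ has row sums at most 1, and $\sum_{t\ge0}P^t$ has row sums at most a known number $H$.

(3) A simulator, called at any $i$, returns $b_i$ and an independently drawn transition. With probability $p_{ij}$ it returns $j$ and $a_{ij}/p_{ij}$, and with the remaining probability it reports termination. Each $f_j$ can be evaluated at any point.

For example, if $|A|\le\alpha\bar P$ with $\bar P$ stochastic, we may take $P=\alpha\bar P$ and $H=1/(1-\alpha)$. By an *operation* we mean a simulator call, a function evaluation, a uniform random draw, or an arithmetic operation or comparison on real numbers.

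**Proposition 1:** There is an absolute constant $C$ with the following property. Under assumptions (1)-(3), Eq. (1.1) has a unique solution $x^*$. For any $i$ and $\epsilon\in(0,1/2]$, an estimate $\hat x_i$ with $E(\hat x_i-x_i^*)^2\le\epsilon^2$ can be computed in at most $(H/\epsilon)^C$ expected operations.

For linear $f$ this is classical, and follows from the random walk method of von Neumann and Ulam (Forsythe and Leibler [FoL50]; see [AKP19], [FLP25], [KWY25] for recent analyses). For nonlinear $f$ the expectations are nested to a depth of order $H$. The closest published results that we know are the following.

(a) The multilevel method of Beck, Jentzen, Kleinberg, and Kruse [BJK23] solves contractive stochastic fixed point equations at a cost polynomial in $1/\epsilon$. Its exponent grows without bound as the discount factor approaches 1. Beck, Jentzen, and Kruse [BJK20] obtain polynomial dependence on the number of nestings when the nonlinearities are perturbations of the identity whose Lipschitz constants have a bounded sum.

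(b) For optimal stopping over $H$ periods with costs in $[0,1]$, Chen and Goldberg [ChG18] use $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$ samples. Their method relies on the martingale duality of that problem.

Proposition 1 does not extend to arbitrary sup-norm contractions. For Bellman's equation with two controls, a bound that is independent of the state space must be exponential in $H$ (Kearns, Mansour, and Ng [KMN02], Belomestny [Bel26]).

The class (1.1) has no comparison principle, so our proof uses a metric fact instead: *a nonexpansive scalar function can be far from affine on an interval only if it shortens that interval.* If the solution is enclosed in intervals that nearly satisfy the equation, the total shortening along a trajectory is small, even when the intervals are long. Most transitions can then be simulated as if they were linear, and this makes better enclosures affordable. We arrange these improvements in a two-index recursion of depth $O(\log(H/\epsilon))$, with a constant factor of cost per unit of depth.

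Lack of monotonicity causes a further difficulty. Near a turning point of $f_i$, coarse and fine linearizations may have slopes of opposite sign, so their sample paths cannot be subtracted to reduce variance. We overcome this by using only the values of the coarse enclosures, and interpolating them with the slopes of the fine equations.

Several of our tools are standard: interval enclosures [Moo66], anchored iteration [Hal67], thinning [LeS79], multilevel Monte Carlo [Hei98], [Gil08], its recursive use for fixed points [EHJ16], [BJK23], and adaptive sampling near a threshold [GiH19].

Section 2 reformulates the problem. Section 3 constructs the enclosures, and Section 4 derives multistep equations for them. Section 5 solves these equations by simulation and proves Prop. 1. Section 6 gives consequences.

As for notation, $\pi_W$ is the projection of $\Re$ on a compact interval $W$, and $G[W]$ is the image of $W$ under $G$. We write $[\eta]=[-\eta,\eta]$ and $\operatorname{osc}G=\sup G-\inf G$. The *slopes* of a function are its difference quotients. Constants in $O(\cdot)$ are absolute. Root mean square is abbreviated as rms.

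## 2. STOCHASTIC FORM OF THE EQUATION

Consider a chain with states $1,\ldots,n$ and a termination state 0. At each $i\ne0$, a *transition* $e$ is drawn from a finite set belonging to $i$, with expectation denoted by $E_i$. The transition has an end state $e^+$ and carries a nonexpansive function $F_e:\Re\to\Re$. From every state, the expected number of transitions up to termination is at most $H$. We study the equation

$$x(i)=E_i\,F_e\big(x(e^+)\big),\qquad x(0)=0.\tag{2.1}$$

The $t$-fold iterate of the right side has sup-norm Lipschitz constant at most $H/t$. Hence there is a unique solution, and successive approximation converges to it.

Equation (1.1) has this form with $F_e(z)=b_i+(a_{ij}/p_{ij})f_j(z)$, and $F_e=b_i$ at termination. Since $|F_e(z)|\le2+|z|$, we have $|x_i^*|\le2H$. Projecting both the argument and the value of $F_e$ on $[4H]$ therefore leaves the solution unchanged. After scaling by $4H$, *we may assume that each $F_e$ takes values in $[-1,1]$ and is constant on either side of $[-1,1]$.* We continue to denote the solution by $x^*$.

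We identify the interval $[c-u,c+u]$ with the pair $(c,u)\in\Re^2$. For all pairs and all scalars $\sigma$, we define

$$\|(c,u)\|=|c|+|u|,\qquad \sigma*(c,u)=(\sigma c,|\sigma|u).$$

On intervals, this norm gives the Hausdorff distance, and addition is the usual addition of sets.

A *box* $Y$ consists of an interval $Y_e$ for each transition and an interval $Y(0)$. We put $Y(i)=E_iY_e$ for $i\ne0$, and use the same convention for families of arbitrary pairs. For a nonnegative function $\rho$ of the transitions, $\langle\rho\rangle$ denotes the expected sum of $\rho$ along a trajectory, maximized over the starting state.

We call two nonexpansive functions $F$ and $G$ *$\eta$-close* if

$$|F(z)-G(w)|\le\max\{|z-w|,\eta\},\qquad\forall\ z,w\in\Re.$$

Errors of this type do not accumulate along a trajectory.

**Proposition 2:**

(a) If $F,G$ are $\eta_1$-close and $G,\bar G$ are $\eta_2$-close, then $F,\bar G$ are $(\eta_1+\eta_2)$-close.

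(b) If $F_1,G_1$ and $F_2,G_2$ are $\eta$-close pairs, then $F_1\circ F_2$ and $G_1\circ G_2$ are $\eta$-close.

(c) The projections $\pi_W,\pi_{W'}$ are $\|W-W'\|$-close. A nonexpansive $F$ is $\eta$-close to $z\mapsto EF(z+\eta U)$, where $U$ is uniform on $[-1,1]$.

(d) If $F,G$ are $\eta$-close, then $\|F[W]-G[W']\|\le\max\{\|W-W'\|,\eta\}$. If $F_e,G_e$ are $\eta$-close for all $e$, the corresponding solutions of Eq. (2.1) differ by at most $\eta$.

**Proof:** For (a), evaluate $G$ at the point dividing the segment from $z$ to $w$ in the ratio $\eta_1:\eta_2$. Part (b) is immediate.

For (c), note that $\pi_Wz$ is the median of $z$ and the endpoints of $W$, and the median is nonexpansive in the sup norm. Also $E|a+\eta U|$ equals $|a|$ for $|a|\ge\eta$, and by convexity it is at most $\eta$ otherwise.

The first claim of (d) follows from the definition. The second follows by induction along successive approximations started at 0. **Q.E.D.**

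**Proposition 3:**

(a) If the slopes of $G$ lie in $[\sigma-\kappa,\sigma+\kappa]$, the map $W\mapsto G[W]-\sigma*W$ has Lipschitz constant at most $\kappa$.

(b) If $G$ is nonexpansive on $W$, with secant slope $t$ between the endpoints, then
$$\operatorname{osc}_W\big(G(z)-tz\big)\le2\big(\operatorname{len}W-\operatorname{len}G[W]\big).$$

**Proof:** Let $W=[w_1,w_2]$.

(a) By symmetry it suffices to treat $\sigma\ge0$ and the upper endpoint. This endpoint is $\max_{z\in W}\{g(z)-\sigma(w_2-z)\}$, where $g(z)=G(z)-\sigma z$ has Lipschitz constant $\kappa$. Given $z\in W$ and $W'=[w_1',w_2']$, take $z'=\max\{w_1',z+w_2'-w_2\}\in W'$. Then $|z'-z|\le\|W-W'\|$ and $w_2'-z'\le w_2-z$. So the maximum decreases by at most $\kappa\|W-W'\|$ when $W$ is replaced by $W'$. The same holds with the two intervals exchanged.

(b) Assume $t\ge0$. Then $G(z)-tz$ is the difference of the nondecreasing functions $(1-t)z$ and $z-G(z)$, each of which increases by $(1-t)\operatorname{len}W$ over $W$. Its oscillation is at most this amount. Since $G$ attains both its maximum and its minimum between $w_1$ and $w_2$, its total variation is at least $2\operatorname{len}G[W]-t\operatorname{len}W$. The total variation is also at most $\operatorname{len}W$, and the result follows. **Q.E.D.**

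## 3. SUCCESSIVE REMOVAL OF NONLINEARITY

We construct an equation of the form (2.1) for each *resolution* $k\ge0$ and *stage* $l\ge0$. The construction is deterministic; simulation enters only later. Let

$$K=2^{23},\qquad\delta_{k,l}=2^{-k}8^l.$$

Equation $(k,l)$ has nonexpansive functions $F_e$, scalars $s_e\in[-1,1]$, rates $\rho_e>0$, and a box $V$. With $\delta=\delta_{k,l}$, they will satisfy

$$F_e(z)-s_ez\ \text{ has Lipschitz constant}\le\rho_e\ \text{ and oscillation}\le\delta\rho_e/8,\tag{3.1}$$

$$F_e[V(e^+)]\subset V_e,\qquad0\in V(0).\tag{3.2}$$

Its solution is denoted by $x$, and a box $Y$ enclosing this solution is defined below. We add the superscript $k,l$ when needed. A prime refers to $(k-1,l)$, and the superscript "new" to $(k,l+1)$.

At stage 0 we use the given functions, with $s_e=0$, $\rho_e=16\cdot8^k$, and all intervals of $V$ equal to $[-1,1]$. For $k<0$ and every $l$, we set $F_e=0$, $\rho_e=0$, and $V=Y=\{0\}$. The passage from $l$ to $l+1$ has three steps.

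*Enclosure.* Let $X_e=\pi_{V_e}\big[Y_e'+[\delta]\big]$ and $\beta_e=\min\{1,\rho_e/K\}$. Define $Y$ by

$$Y_e=(1-\beta_e)F_e[Y(e^+)]+\beta_eX_e,\qquad Y(0)=\{0\}.\tag{3.3}$$

The right side is a contraction on boxes, so $Y$ is well defined.

*Extension.* Fix $e$, and drop this subscript from $F,s,\rho$. Put $W=Y(e^+)=[w_1,w_2]$, $y(z)=z-\pi_Wz$, and $\gamma=\min\{1,4\rho/K\}$. Define

$$G=\pi_{Y_e+[\delta]}\circ F\circ\pi_W,\qquad s^{\rm new}=\frac{G(w_2)-G(w_1)+s\delta/K}{\operatorname{len}W+\delta/K},\tag{3.4}$$

$$\bar F(z)=G(z)+s^{\rm new}\big(y(z)-\gamma\,\pi_{[\delta]}y(z)\big).\tag{3.5}$$

Thus $\bar F$ discards the nonlinearity of $F$ outside $W$. The term with $\gamma$ compensates for the possibility that $F[W]$ is not contained in $Y_e$.

*Averaging.* With $U$ uniform on $[-1,1]$, let

$$F^{\rm new}(z)=E\bar F(z+\delta U),\qquad V^{\rm new}=Y+[2\delta],\tag{3.6}$$

$$\rho^{\rm new}=\max\Big\{\frac{32\rho}{K},\ \frac{\operatorname{osc}(\bar F(z)-s^{\rm new}z)}{\delta},\ 8\rho^{k-1,l+1}\Big\}.\tag{3.7}$$

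**Proposition 4:** For all $k,l\ge0$, Eqs. (3.1) and (3.2) hold. Moreover, for all $e$ and $i$:

(a) $F_e(x(e^+))\in Y_e\subset V_e$, and hence $x(i)\in Y(i)$.

(b) $\|Y_e-Y_e'\|\le2\delta$, $\ \|X_e-F[W]\|\le3\delta+\delta\rho/K$, and $\|Y_e-F[W]\|\le4\delta\rho/K$.

(c) $\rho^{\rm new}\le\rho/2$, $\ |s^{\rm new}-s|\le8\rho$, and $|F^{\rm new}(z)-F(z)|\le10\rho\big(\delta+\operatorname{dist}(z,W)\big)$.

(d) $|x^{\rm new}(i)-x(i)|\le2\delta$.

(e) $\langle\rho\rangle\le16^{k+1}H(128/K)^l$.

**Proof:** Write $F^\circ=F\circ\pi_{V(e^+)}$. We use induction on $l$, and for fixed $l$ on $k$. The hypothesis consists of Eqs. (3.1), (3.2), the inclusion $V\subset[8^l]$, and

$$F^\circ,\ (F')^\circ\ \text{are }\delta\text{-close},\qquad\|V_e-V_e'\|\le\delta,\qquad\rho\ge8\rho'.\tag{3.8}$$

All of these hold for $l=0$. For $k=0$, Eq. (3.8) follows from Eq. (3.2) and $V\subset[8^l]=[\delta]$.

*Part (a).* By Eq. (3.2), successive approximations started in $V$ remain in $V$. So $x$ lies in $V$ and solves the equation with the functions $F^\circ$. By Prop. 2(d), $F_e(x(e^+))$ is within $\delta$ of $F_e'(x'(e^+))\in Y_e'$. It therefore belongs to $(Y_e'+[\delta])\cap V_e$, and this intersection equals $X_e$. The iteration (3.3) thus preserves the closed nonempty set of boxes that satisfy (a).

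*Part (b).* Since $Y_e'\subset V_e'$, Eq. (3.8) gives $\|X_e-Y_e'\|\le\delta$. Part (b) at resolution $k-1$ gives
$$\|Y_e'-F'[W']\|\le8\delta\rho'/K\le\delta\rho/K.$$
Let $M=\max_e\|Y_e-Y_e'\|$. Using Prop. 2(d) and $(1-\beta_e)\rho/K\le\beta_e$, we obtain
$$\|Y_e-Y_e'\|\le(1-\beta_e)\max\{M,\delta\}+2\beta_e\delta.$$
Hence $M\le2\delta$. Passing from $X_e$ to $F[W]$ through $Y_e'$ and $F'[W']$ gives the second bound. The third follows from $Y_e-F[W]=\beta_e(X_e-F[W])$.

*Part (c).* Put $r=4\delta\rho/K$. By (b), we have $|G-F|\le r$ on $W$ and $\|G[W]-Y_e\|\le r$. Let $g(z)=G(z)-s\pi_Wz$. Then

$$s^{\rm new}-s=\frac{g(w_2)-g(w_1)}{\operatorname{len}W+\delta/K},\tag{3.9}$$

$$\bar F(z)-s^{\rm new}z=g(z)-(s^{\rm new}-s)\pi_Wz-s^{\rm new}\gamma\,\pi_{[\delta]}y(z).\tag{3.10}$$

The numerator in Eq. (3.9) is at most $\rho\operatorname{len}W+2r$ in absolute value, so $|s^{\rm new}-s|\le8\rho$. Equation (3.4) shows that $|s^{\rm new}|\le1$, so $\bar F$ and $F^{\rm new}$ are nonexpansive.

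Let $\omega$ be the oscillation of (3.10). Since $\gamma\delta\le r$,
$$\omega\le2\operatorname{osc}g+2r\le\delta\rho/4+6r\le\delta\rho/2.$$
Also $8\rho^{k-1,l+1}\le4\rho'\le\rho/2$. Hence $\rho^{\rm new}\le\rho/2$.

The function $\bar F-F$ is bounded by $r$ on $W$. On either side of $W$, its slopes are bounded by $9\rho+\gamma\le10\rho$. Since $|F^{\rm new}-\bar F|\le\omega$, part (c) follows.

*The next stage, and part (d).* The average of (3.10) over windows of length $2\delta$ has oscillation at most $\omega$ and Lipschitz constant at most $\omega/2\delta$. This gives Eq. (3.1) at the next stage.

The values of $G$ lie within $\min\{\delta,r\}=\gamma\delta$ of $Y_e$. So $\bar F$ maps $W+[\delta]$ into $Y_e+[\delta]$. By Prop. 2(c), $F^{\rm new}$ maps $W+[2\delta]$ into $Y_e+[2\delta]$, which gives Eq. (3.2). Also $V^{\rm new}\subset V+[2\delta]\subset[8^{l+1}]$.

Now let
$$h=\pi_{Y_e}\circ F^\circ\circ\pi_W=\pi_{Y_e}\circ\bar F\circ\pi_W.$$
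By Prop. 2(b),(c), the function $h$ is $2\delta$-close to
$$(F^{\rm new})^\circ=\pi_{Y_e+[2\delta]}\circ F^{\rm new}\circ\pi_{W+[2\delta]}.$$
By (a), $x$ solves the equation with the functions $h$, so (d) follows from Prop. 2(d).

For $k\ge1$, the functions $h$ and $h'$ are $2\delta$-close by (b) and Eq. (3.8). Moreover, $h'$ is $4\delta$-close to $(F^{k-1,l+1})^\circ$. Since $2\delta+2\delta+4\delta=\delta^{\rm new}$, the first condition of Eq. (3.8) holds at the next stage. The second holds because the new boxes $V$ differ by at most $4\delta$, and the third holds by Eq. (3.7). This completes the induction.

*Part (e).* We bound $\omega$ in a second way. Let $t$ be the secant slope of $G$ on $W$, with $t=0$ if $W$ is a point. Equation (3.4) gives
$$|t-s^{\rm new}|\operatorname{len}W=|s^{\rm new}-s|\,\delta/K\le2r.$$
Using Prop. 3(b) and $\operatorname{len}G[W]\ge\operatorname{len}Y_e-2r$, we obtain

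$$\omega\le2\big(\operatorname{len}Y(e^+)-\operatorname{len}Y_e\big)+8r.\tag{3.11}$$

Since $E_i\operatorname{len}Y_e=\operatorname{len}Y(i)$, the expected sum of the first term along a trajectory from $i$ telescopes to $-2\operatorname{len}Y(i)\le0$. Thus $\langle\omega\rangle\le32\delta\langle\rho\rangle/K$, and
$$\langle\rho^{k,l+1}\rangle\le\frac{64}{K}\langle\rho^{k,l}\rangle+8\langle\rho^{k-1,l+1}\rangle.$$
Part (e) follows by induction from $\langle\rho^{k,0}\rangle\le16\cdot8^kH$. **Q.E.D.**

Take $k=4l$. Then $\delta=2^{-l}$, and part (e) gives $\langle\rho\rangle\le16H$. By part (b), $\operatorname{len}Y_e\le\operatorname{len}Y(e^+)+8\delta\rho_e/K$, so $\operatorname{len}Y(i)\le8\delta\langle\rho\rangle/K\le\delta H$. By part (d), $|x(i)-x^*(i)|\le\delta$. Hence

$$\big|\text{center of }Y^{4l,l}(i)-x^*(i)\big|\le2H\,2^{-l}.\tag{3.12}$$

It remains to estimate $Y^{k,l}(i)$ at a cost $2^{O(k+l)}$.

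## 4. MULTISTEP EQUATIONS

Fix $k,l$, and write $Y=Y^{k,l}$ and $\delta=\delta_{k,l}$. A single index $m$ on $F,s,\rho$ refers to equation $(k,m)$.

### Marked Transitions

For each transition, define $\sigma_m$ and $p_m$ by
$$[\sigma_m-p_m,\sigma_m+p_m]=[s^m-16\rho^m,s^m+16\rho^m]\cap[-1,1].$$
This interval contains the slopes of $F^m$. By Prop. 4(c), the intervals decrease with $m$. We have $p_0=1$ and $\sigma_0=0$, and we also set $p_{-1}=1$ and $\sigma_{-1}=0$. With $\theta=16/K$,

$$\min\{1,8\rho^m\}\le p_m\le\min\{1,16\rho^m\},\qquad p_m\ge\theta p_{m-1},\qquad|\sigma_m-\sigma_{m-1}|\le p_{m-1}-p_m.\tag{4.1}$$

Attach independent uniform variables $U_1,U_2,\ldots$ on $[0,1]$ to each step of a trajectory. Every step is *0-marked*. An $(m-1)$-marked step is *$m$-marked* if $U_m\le p_m/p_{m-1}$. Otherwise it is unmarked from stage $m$ on, and receives two signs. The first sign is $+1$ if

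$$U_m\le\frac{p_m+p_{m-1}+\sigma_m-\sigma_{m-1}}{2p_{m-1}},\tag{4.2}$$

and $-1$ otherwise. The second sign is defined in the same way with $|\sigma_m|,|\sigma_{m-1}|$.

A step is then $m$-marked with probability $p_m$. Multiplied by the indicator that it is not $m$-marked, its two signs have expectations $\sigma_m$ and $|\sigma_m|$.

Let $\tau$ be the first $m$-marked transition. Let $\Sigma$ multiply the two coordinates of a pair by the respective products of the signs preceding $\tau$. Note that $\Sigma$ preserves the norm. Conditioning on the first step shows that the equation
$$D_e=\sigma_m*D(e^+)+p_m\Gamma_e,\qquad D(0)=0,$$
has the solution

$$D(i)=E_i[\Sigma\,\Gamma_\tau].\tag{4.3}$$

Here and below, a trajectory without an $m$-marked step contributes 0.

### Interpolation of Coarser Enclosures

For $m=-1,\ldots,l$, let
$$Z^m=Y^{k-(l-m),\,l},\qquad S_m=2^{l-m}\delta.$$
By Prop. 4(b), $\|Z^m_e-Y_e\|\le2S_m$. Define
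$$R_e^m=(1-p_m)F^m[Z^m(e^+)]+p_mZ_e^m\quad(m<l),\qquad R_e^l=(1-\beta_e)F^l[Z^l(e^+)]+\beta_eX_e,$$
where the first term is absent for $m=-1$. Let $J^m$ solve the linear equation

$$J_e^m=R_e^m+\sigma_m*\big(J^m(e^+)-Z^m(e^+)\big),\qquad J^m(0)=0.\tag{4.4}$$

Then $J^{-1}=Z^{-1}$ and $J^l=Y$. Thus coarse enclosures are consulted at frequent marks, and fine enclosures at rare marks. All the slopes in Eq. (4.4) belong to resolution $k$, so *slopes at different resolutions never need to agree.*

The difference $D^m=J^m-J^{m-1}$ satisfies $D^m_e=\sigma_m*D^m(e^+)+p_m\Gamma^m_e$, where

$$p_m\Gamma_e^m=R_e^m-R_e^{m-1}+\sigma_m*(J^{m-1}-Z^m)(e^+)-\sigma_{m-1}*(J^{m-1}-Z^{m-1})(e^+).\tag{4.5}$$

So $D^m$ is given by Eq. (4.3). For $m<l$ this is an explicit formula. For $m=l$ it is a fixed point equation, because $Z^l=J^{l-1}+D^l$.

We say that approximations to the data $(\rho,s,F)$ of one of our equations at $e$ have *relative error* at most $\eta$ if

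$$|\hat\rho-\rho|\le\eta\rho,\qquad|\hat s-s|\le\eta p,\qquad|\hat F(z)-F(z)|\le\eta p\big(\delta+\operatorname{dist}(z,V(e^+))\big)\quad\forall\ z.\tag{4.6}$$

In this definition $p$, $\delta$, and $V$ are those of the equation in question.

**Proposition 5:** For $0\le m\le l$:

(a) $\|\Gamma_e^m\|=O(S_m)$.

(b) As a function of the interval $Z^l(e^+)$, $\Gamma_e^l$ has Lipschitz constant at most $\mu=1-1/(16K)$.

(c) Let $\eta$ be below a small absolute constant. Suppose that the data of stages $m-1,m$ in Eq. (4.5) have relative error at most $\eta$, and that the values of $J^{m-1},Z^{m-1},Z^m,X$ used there have errors $O(\eta S_m)$. Then the error in $\Gamma^m_e$ is $O(\eta S_m)$. For $m=l$, this also holds when the reference value of $Z^l(e^+)$ is any interval within $O(\delta)$ of $Y(e^+)$.

**Proof:** (a) By Prop. 4(a) and Eq. (3.6), $Y\subset Y^{k,m}+[\delta]$ for $0\le m\le l$. Summing the last bound of Prop. 4(c) over stages $m,\ldots,l-1$, and using Prop. 4(b), we obtain

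$$\|Y_e-F^m[Y(e^+)]\|=O(\delta\rho^m).\tag{4.7}$$

Let $N^m=J^m-Y$. For $m<l$, put $\Theta(W)=(1-p_m)F^m[W]-\sigma_m*W$. By Prop. 3(a), $\Theta$ has Lipschitz constant at most $2p_m$. We have
$$N_e^m-\sigma_m*N^m(e^+)=(1-p_m)\big(F^m[Y(e^+)]-Y_e\big)+p_m(Z_e^m-Y_e)+\Theta(Z^m(e^+))-\Theta(Y(e^+)).$$
The right side is $O(p_mS_m)$, because $8\rho^m\le p_m$ whenever $p_m<1$. By Eq. (4.3), $N^m(i)=O(S_m)$. Both estimates are trivial for $m=l$. Since $D^m=N^m-N^{m-1}$, part (a) follows from Eq. (4.1).

(b) The slopes of $(1-\beta_e)F^l$ are within $2\rho^l$ of $s^l$, and are at most $1-\beta_e$ in absolute value. They are therefore within $p_l-\beta_e$ of $\sigma_l$. Since $\beta_e\ge p_l/(16K)$, Prop. 3(a) applies.

(c) First perturb the arguments and keep the coefficients fixed. By Prop. 3(a) and Eq. (4.1), the right side of Eq. (4.5) has Lipschitz constant $O(p_m)$ in each argument.

Next perturb the coefficients. The errors in $\sigma$, $p$, and $\beta$ are $O(\eta p_m)$. Indeed, they are $O(\eta\rho)$, and they vanish when the corresponding rate is at least $2K$. The coefficients $\sigma$ multiply pairs of norm $O(S_m)$. When the rate is below $2K$, the weights $p$ and $\beta$ in $R$ multiply differences of norm $O(S_m)$, by Eq. (4.7) and Prop. 4(b). The functions are evaluated within $O(S_m)$ of their intervals $V(e^+)$, where their errors are $O(\eta p_mS_m)$.

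Thus the right side of Eq. (4.5) changes by $O(\eta p_mS_m)$. Its size is $O(p_mS_m)$ by (a) and (b), so division by $\hat p_m$ gives the result. **Q.E.D.**

### Stability of the Construction

For a fixed transition $e$, the formulas of Section 3 determine all the data at $e$, and all the intervals $Y_e^{k,l}$, from the given function $F_e$ and the intervals $W^{k,l}=Y^{k,l}(e^+)$. Suppose we apply the same formulas to approximate intervals $\hat W^{k,l}$. Let $\eta_{k,l}=\|\hat W^{k,l}-W^{k,l}\|/\delta_{k,l}$.

**Proposition 6:** There is an absolute constant $L$ with the following property for all $k,l\ge0$. If
$$\mathcal E(k,l)=\sum_{a=0}^{k}\sum_{b=0}^{l}L^{1+a+b}\,\eta_{k-a,l-b}\le1,$$
then $\|\hat Y_e^{k,l}-Y_e^{k,l}\|\le\delta_{k,l}\,\mathcal E(k,l)$, and the data of equation $(k,l+1)$ have relative error at most $\mathcal E(k,l)$.

**Proof:** Let $\eta=\mathcal E(k-1,l)+\mathcal E(k,l-1)+\eta_{k,l}$, with $\mathcal E=0$ at negative indices. Then $\eta\le3\mathcal E(k,l)/L$. By induction, it suffices to show that the two normalized errors in question are $O(\eta)$ for small $\eta$, with constants independent of $L$. We use the notation of Section 3.

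The errors in $X_e$ and $F[W]$ are $O(\eta\delta)$. The error in $\beta_e$ is $O(\eta)$, and is zero if $\rho\ge2K$. By Prop. 4(b), the error in $Y_e$ is therefore $O(\eta\delta)$.

Let $\hat g(z)=\hat G(z)-s\pi_{\hat W}z$, with the exact value of $s$. We claim that
$$\sup_z|\hat g(z)-g(z)|=O(\eta p\delta).$$
If $\rho\ge1$, then $p=1$ and this is clear. If $\rho<1$, then by Prop. 4(b) the outer projection in Eq. (3.4) is inactive for both the exact and the approximate data. In that case the claim follows from Eq. (4.6) and the Lipschitz bound (3.1).

Now compare Eq. (3.9) with
$$\hat s^{\rm new}-s=\frac{\hat g(\infty)-\hat g(-\infty)+(\hat s-s)\delta/K}{\operatorname{len}\hat W+\delta/K}.$$
Since $|s^{\rm new}-s|=O(p)$, we obtain
$$|\hat s^{\rm new}-s^{\rm new}|=O\Big(\frac{\eta p\delta}{\operatorname{len}W+\delta/K}\Big)=O(\eta p).$$
Also $\gamma=O(p)$ and $|\hat\gamma-\gamma|=O(\eta p)$. By Eq. (3.10), the oscillation $\omega$ has error $O(\eta p\delta)$. Since $\rho^{\rm new}\ge32\rho/K$, the error in $\rho^{\rm new}$ is $O(\eta\rho^{\rm new})$.

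Finally, the identity
$$\bar F(z)=sz+g(z)+(s^{\rm new}-s)y(z)-s^{\rm new}\gamma\,\pi_{[\delta]}y(z)$$
shows that the error in $\bar F(z)$ is $O\big(\eta p(\delta+\operatorname{dist}(z,W))\big)$. Averaging preserves this bound. Since $p=O(p^{\rm new})$ and $V^{\rm new}(e^+)=W+[2\delta]$, the result follows. **Q.E.D.**

## 5. SIMULATION-BASED IMPLEMENTATION

We first define *cost* as the expected number of simulator calls and local computations. A local computation is one evaluation of the preceding formulas at one transition. We convert this to operations at the end of the section. Recursive calls use fresh randomness unless stated otherwise.

**Proposition 7:** There are absolute constants $c$ and $Q$ such that for all $k,l\ge0$, all states $i$, and all $t\ge1$, the interval $Y^{k,l}(i)$ can be estimated with rms error at most $\delta_{k,l}/t$, at a cost of at most $Q^{k+l+1}t^c$.

**Proof:** We use induction on the *rank* $k+l$. We will choose $c\ge8$ first, and then $Q$. Constants in $O_c(\cdot)$ may depend on $c$ but not on $Q$. Estimated intervals with negative radius have their radius set to 0, which does not increase the error.

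**Step 1: Data at one transition.** Consider a pair of indices of rank $r<k+l$. Estimate each interval entering its sum $\mathcal E$ by a recursive call. For an interval of rank $r-d$, use the accuracy parameter $2L(4L)^dt$. There are at most $d+1$ such intervals. Hence $\mathcal E$ has rms value at most $1/t$, and if $Q\ge4(4L)^c$, the cost is $O_c(Q^{r+1}t^c)$.

In particular, consider the three thresholds with which $U_m$ is compared, for $1\le m\le l$. By Prop. 6 and Eq. (4.1), their errors are $O(\mathcal E(k,m-1))$ when this sum is small. After truncation to $[0,1]$, the same bound holds in all cases. Each threshold can thus be estimated with rms error $1/t$ at a cost $O_c(Q^{k+m}t^c)$.

**Step 2: Comparison with a threshold.** We decide whether a uniform variable $U$ is below such a threshold $v$ as follows. For $h=0,\ldots,q$, compute an estimate $\hat v_h$ with rms error $\zeta_h=2^{-q+(q-h)/4}$. Stop as soon as $|U-\hat v_h|>2^{-h}$ or $h=q$, and compare $U$ with $\hat v_h$.

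The probability of a wrong decision at round $h<q$ is at most
$$E\big(|\hat v_h-v|-2^{-h}\big)_+\le2^h\zeta_h^2/4.$$
At round $q$ it is at most $2^{-q}$. The total is at most $2^{1-q}$. Round $h$ is reached with probability at most $2^{2-h}$, so the cost is
$$O_c(Q^{k+m})\sum_{h=0}^q2^{-h}\zeta_h^{-c}=O_c\big(Q^{k+m}2^{q(c-1)}\big),$$
where we used $c\ge8$. Thus error probability $1/t$ costs $O_c(Q^{k+m}t^{c-1})$.

**Step 3: Finding the first mark.** We claim that for $m\le l$, the outcome $(\tau,\Sigma)$ of stage $m$ can be found with error probability at most $1/t$, at a cost
$$C_m(t)=O_c(Q^{k+m}t^{c-1}).$$
The procedure will read neither the trajectory beyond the step it returns, nor the uniform variables of later stages.

For $m=0$, one simulator call suffices. For $m\ge1$, run the procedure of stage $m-1$ to obtain a candidate. Accept it at once if $U_m\le\theta$, which is correct by Eq. (4.1). Otherwise make the three comparisons by Step 2. If the candidate is rejected, update the sign products and repeat from its end state. Stop if the trajectory terminates.

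Each candidate's $U_m$ is independent of everything read before. The expected number of rounds is therefore at most $1/\theta$, even if errors occur. Allowing error probability $\theta/4t$ in each of the four calls of a round gives total error probability at most $1/t$, and
$$C_m(t)\le\theta^{-1}C_{m-1}(4t/\theta)+O_c(Q^{k+m}t^{c-1}).$$
The claim follows, uniformly in $m$, if $Q\ge2(4/\theta)^c$.

**Step 4: Averaging at the first mark.** Suppose that for every $e$ we can generate a random pair $g_e$ with $E\|g_e\|^2\le1$, at a cost of at most $B_0$. We claim that $E_i[\Sigma g_\tau]$ can be estimated with rms error $1/t$ at a cost

$$O_c(Q^{k+m}t^c)+O(t^2B_0).\tag{5.1}$$

The second constant does not depend on $c$.

Choose $q$ with $4t\le2^q<8t$. Let $(\tau_h,\Sigma_h)$ be the output of Step 3 with error probability $2^{-h}$. Put $\Delta_0=\Sigma_0g_{\tau_0}$. To sample $\Delta_h$ for $h\ge1$, run the procedures $h$ and $h-1$ on the same trajectory, with the same variables $U$. If their outcomes agree, set $\Delta_h=0$ without generating $g$. Otherwise set
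$$\Delta_h=\Sigma_hg_{\tau_h}-\Sigma_{h-1}g_{\tau_{h-1}}.$$

The outcomes differ with probability at most $3\cdot2^{-h}$, so $E\|\Delta_h\|^2=O(2^{-h})$. The sum $\sum_{h\le q}E\Delta_h$ is within $2^{1-q}\le1/2t$ of the desired expectation.

Let $w_h=\min\{2^h,2^{q-h}\}$, and estimate $E\Delta_h$ by the average of a large constant times $4^q2^{-h}w_h$ independent samples. Since $\sum_h1/w_h\le4$, the total sampling error has rms value at most $1/2t$. The cost is
$$\sum_{h=0}^q4^q2^{-h}w_h\Big(O_c\big(Q^{k+m}2^{h(c-1)}\big)+O(2^{-h}B_0)\Big).$$
Using $w_h\le2^{q-h}$ in the first term and $w_h\le2^h$ in the second gives Eq. (5.1).

**Step 5: Estimating $D^m$.** Suppose that $J^{m-1}$ can be estimated at any state with rms error $S_{m-1}/t$, at a cost $T_{m-1}t^c$. Put
$$B=T_{m-1}+Q^{\min\{k+m+1,\,k+l\}}.$$
For $m<l$, the enclosure $Z^m$ is trivial or has rank $k+m<k+l$. By Step 1, all inputs of Eq. (4.5), except $Z^l(e^+)$, are therefore available at a cost $O_c(Bt^c)$, with the error parameter $\eta$ of Prop. 5(c) having rms value $O(1/t)$.

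Let $S=O(S_m)$ be the bound of Prop. 5(a). By Eq. (4.3), it also bounds $\|D^m(i)\|$. We truncate both coordinates of all estimates of $\Gamma^m$ and $D^m$ to $[S]$. This does not increase errors, and it makes the bound $O(\eta S)$ valid also when $\eta$ is not small.

Let $\nu=(1+\mu)/2$ and $\kappa=(\nu-\mu)/2$. We construct estimators $\hat D_q$ of $D^m$ with rms error at most $S\nu^q$ at every state, starting from $\hat D_0=0$.

Given $\hat D_h$, let $\hat\Gamma_{h,e}$ be the value of Eq. (4.5) computed from estimated inputs. If $m=l$, use $\hat J^{l-1}(e^+)+\hat D_h(e^+)$ for $Z^l(e^+)$. By Prop. 5(b),(c), we can ensure that its rms error is at most $(\mu+\kappa)S\nu^h$. The cost is $O_c(B\nu^{-hc})$ plus at most one call of $\hat D_h$.

With $\hat\Gamma_{-1,e}=0$, consider

$$E_i[\Sigma\hat\Gamma_{q,\tau}]=\sum_{h=0}^qE_i\big[\Sigma(\hat\Gamma_{h,\tau}-\hat\Gamma_{h-1,\tau})\big].\tag{5.2}$$

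By Eq. (4.3), the left side is within $(\mu+\kappa)S\nu^q$ of $D^m(i)$. Let $u_h=\min\{h+1,q-h+1\}^2$, so that $\sum_h1/u_h<4$. Use Step 4 to estimate term $h$ with rms error $\kappa S\nu^q/4u_h$, and let $\hat D_{q+1}(i)$ be the truncated sum. Its rms error is at most $(\mu+2\kappa)S\nu^q=S\nu^{q+1}$.

The difference in term $h$ has rms value $O(S\nu^h)$. So Step 4 is used with parameter $t_h=O(\nu^{h-q}u_h)$. The cost $a_q$ of $\hat D_q$, maximized over states, then satisfies
$$a_{q+1}\le\sum_{h=0}^q\Big(O_c\big(Bt_h^c+Bt_h^2\nu^{-hc}\big)+O(t_h^2)(a_h+a_{h-1})\Big),\qquad a_0=a_{-1}=0.$$
The terms containing $B$ sum to $O_c(B\nu^{-qc})$. To see this, use $u_h\le(h+1)^2$ for the first and $u_h\le(q-h+1)^2$ for the second. If $a_h\le T\nu^{-hc}$ for $h\le q$, the remaining terms sum to at most
$$T\nu^{-(q+1)c}\cdot O\Big(\sum_{d\ge0}(d+1)^4\nu^{(d+1)c-2d}\Big).$$
The last factor tends to 0 as $c\to\infty$. We fix $c\ge8$ so that it is at most $1/2$. Induction then gives $a_q=O_c(B\nu^{-qc})$. Hence $D^m$ can be estimated with rms error $S_m/t$ at a cost $O_c(Bt^c)$.

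**Step 6: Completing the induction.** Since $J^m=J^{m-1}+D^m$ and $S_{m-1}=2S_m$, there is a constant $C_*\ge1$, independent of $Q$, such that we may take
$$T_m=C_*\big(T_{m-1}+Q^{\min\{k+m+1,\,k+l\}}\big).$$
The enclosure $J^{-1}=Y^{k-l-1,l}$ is trivial or has rank $k-1$, so we may take $T_{-1}=Q^k$. If $Q\ge3C_*^2$, then $T_m\le2C_*Q^{k+m+1}$ for $m<l$, and
$$T_l\le3C_*^2Q^{k+l}\le Q^{k+l+1}.$$
Since $J^l=Y$ and $S_l=\delta$, this is the required bound. The argument also covers rank 0, where no recursive estimates of other enclosures are needed. **Q.E.D.**

**Proof of Prop. 1:** The scaling in Section 2 changes the required accuracy by a factor $4H$, so it suffices to treat the normalized equation. Replace each $F_e$ by its piecewise linear interpolant on a grid in $[-1,1]$ of mesh at most $\epsilon/4H$. This preserves our assumptions, takes $O(H/\epsilon)$ evaluations per sampled transition, and moves the solution by at most $\epsilon/4$.

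Take $l=\lceil\log_2(4H/\epsilon)\rceil$. Estimate $Y^{4l,l}(i)$ by Prop. 7 with $t=1$, and return the center. By Eq. (3.12), the rms error is at most $\epsilon/4+3H2^{-l}\le\epsilon$. The cost $Q^{5l+1}$ is polynomial in $H/\epsilon$.

It remains to bound the work in a local computation. In the proof of Prop. 7, a recursive call that lowers the rank by $d\ge1$ multiplies the accuracy parameter by at most $2^{O(d)}$. So all accuracy parameters are $2^{O(l)}$. All scales $\delta$ and probabilities $p$ are at least $2^{-O(l)}$. The centers and radii of estimated intervals may be truncated at $8^l$ without increasing their errors.

We store each function $\hat F$ as $\hat sz$ plus a piecewise linear function that is constant on either side of an interval of length $2^{O(l)}$. Images, projections, oscillations, and window averages of such functions can be computed exactly, with work polynomial in the number of pieces. After each averaging step, we interpolate the result on a grid of mesh $h$. This adds at most $h$ to the error in $\hat F^{\rm new}$, which in the proof of Prop. 6 amounts to adding $O(h/(p\delta))$ to $\eta_{k,l}$.

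A mesh $h=2^{-O(l)}$ is thus sufficient to retain the bounds of Step 1, up to constant factors. Each local computation then takes $2^{O(l)}$ operations. **Q.E.D.**

## 6. SUBSPACE APPROXIMATION AND EXAMPLES

We now return to the approximation problem of [BeY07]. Let $\xi$ be a probability distribution with positive components, and let $\|x\|_\xi^2=\sum_i\xi_ix_i^2$. Let $\Phi$ be an $n\times d$ matrix with rows $\phi(i)^\top$, and let $\Pi$ be the projection on its range in this norm.

**Proposition 8:** Let assumptions (1)-(3) hold. Suppose that we can sample from $\xi$ and evaluate $\phi(i)$, and that the columns of $\Phi$ are orthonormal with respect to $\xi$. For $\epsilon\in(0,1/2]$, we can compute $\hat r\in\Re^d$ such that
$$E\|x^*-\Phi\hat r\|_\xi^2\le\|x^*-\Pi x^*\|_\xi^2+\epsilon^2,$$
with an expected number of operations polynomial in $d$, $H$, and $1/\epsilon$.

**Proof:** Draw $N=\lceil8dH^2/\epsilon^2\rceil$ independent states from $\xi$. At each one, apply Prop. 1 with accuracy $\epsilon/2$, and truncate the estimate to $[2H]$. Let $\hat r$ be the average of the vectors $\phi(i)\hat x_i$.

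Since $E\|\phi(i)\|_2^2=d$, the total variance of $\hat r$ is at most $4H^2d/N\le\epsilon^2/2$. Since $\Pi$ is nonexpansive, $\|\Phi E\hat r-\Pi x^*\|_\xi\le\epsilon/2$. The Pythagorean theorem gives the result. **Q.E.D.**

Thus the factor $1/\sqrt{1-\alpha^2}$ is replaced by 1, up to an arbitrarily small additive error. The distribution $\xi$ need not be related to $P$.

The following examples assume the bounds in (1) and the simulator in (3).

**Example 1: (Absolute Value Equations)**

Let $f_i(z)=|z|$, and let the row sums of $|A|$ be at most $\alpha<1$. Equations of this type are studied in [MaM06]. The sign with which one component influences another depends on the unknown solution. Proposition 1 applies with $P=|A|$ and $H=1/(1-\alpha)$.

**Example 2: (Layered and Implicit Networks)**

The substitution $x=Ay+b$ turns the equilibrium equation $y=f(Ay+b)$ of an implicit network [EGT21] into Eq. (1.1). In particular, consider a feedforward network with $H$ layers, in which the absolute weights entering each unit sum to at most 1. Any output can be estimated at a cost polynomial in the depth and $1/\epsilon$, whatever the width. The activations may be any nonexpansive functions, including oscillating ones such as $\sin z$.

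**Example 3: (Stopping Problems and Stopping Games)**

With $A=\alpha\bar P$ and $f_i(z)=\min\{c_i,z\}$, Eq. (1.1) is the Q-factor equation for optimal stopping studied by Tsitsiklis and Van Roy [TsV99]. If $f_i$ is the projection on an interval, it describes a zero-sum game in which either player may stop. These are monotone special cases of Prop. 1.

## 7. CONCLUSIONS

We have shown that when $|A|$ is dominated by a terminating chain that can be simulated, every equation $x=Af(x)+b$ with nonexpansive scalar nonlinearities and bounded data can be solved at a given component by simulation. The cost is polynomial in the horizon and the inverse accuracy, and independent of the number of unknowns. The essential step is Eq. (3.11), which charges nonlinearity to the shortening of intervals.

The exponent produced by our proof is far too large for the method to be practical as it stands. Finding the best exponent remains open. So does the extension to nonlinearities that act on blocks of a fixed dimension greater than one.
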